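# Efficient Learning and Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning rule is efficient for a preference over lotteries if, in every stationary environment, it chooses inferior actions as rarely as is asymptotically possible. We study the risk attitudes of such rules when the effect of a payoff is traced through all later periods. Consider an expected utility maximizer whose smooth, strictly increasing utility $u$ is bounded and scaled to run from 0 to 1. An efficient rule can keep its coefficient of absolute risk aversion between $-u''/u'-u'/(1-u)$ and $-u''/u'$ at every state and horizon, and neither bound can be improved. For every continuous, strictly monotone, risk averse preference, expected utility or not, we find the exact speed of the fastest rule that is risk averse at all states and horizons. If payoffs range over a known bounded interval, no such rule is efficient, whereas every continuous, strictly monotone, risk seeking preference has an efficient risk seeking rule. If payoffs range over $[0,\infty)$, an expected utility maximizer with bounded utility can be both efficient and risk averse if and only if $\log(1-u)$ is convex, as it is under decreasing absolute risk aversion.

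## 1 Introduction

In expected utility theory one function, the Arrow-Pratt coefficient, describes a person's attitude to risk. Oyarzun and Sarin (2005), henceforth OS, show that one step of learning has a similar description. A learning rule is risk averse exactly when the probability of repeating an action tomorrow is concave in the payoff that the action gives today. The curvature of this function serves as the rule's coefficient of risk aversion. OS present their analysis as a first step toward a global theory. Can a person who learns well keep the same attitude to risk throughout? Can she even remain risk averse?

Today's payoff affects behavior at every later date. We therefore consider the probability of returning to an action after any number of periods, as a function of today's payoff, and call it a *response function*. A rule is *persistently risk averse* if all its response functions are concave. Under such a rule, making an action riskier never raises the probability of choosing it, from any state and at any date.

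We measure how well a rule learns by the standard of Lai and Robbins (1985). A rule that learns reliably in all environments must try each inferior action about $(\log T)/K$ times or more in $T$ periods, where $K$ measures how easily the action is shown to be inferior. A rule that attains this bound is *efficient*. We place no limit on memory.

Our first result concerns an expected utility maximizer whose utility $u$ runs from 0 to 1. Her behavior is governed by two utility functions. She selects the best action according to $u$. If she is efficient, however, she divides her attention among clearly inferior actions according to $\hat u=-\log(1-u)$. We show that these two attitudes are the exact extremes. Every efficient rule must reach both, and some efficient rule stays between them at all states and horizons. For smooth $u$, efficient learning thus forces the Arrow-Pratt coefficient to vary by the hazard rate $u'/(1-u)$, and by no more.

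We then turn to arbitrary continuous, strictly monotone preferences. A persistently risk averse rule can learn such a preference if and only if the preference is risk averse. The independence axiom plays no role. We determine the best speed that such a rule can achieve. With bounded payoffs, the setting of OS, it falls short of efficiency for every preference, while a risk seeking preference can be learned by a risk seeking rule at no cost. The two attitudes are mirror images over one period but not in the long run. With payoffs unbounded above, we characterize the quasiconcave preferences for which risk aversion is free. They include every concave expected utility that satisfies two hypotheses of Arrow (1971), bounded utility and decreasing absolute risk aversion.

The negative results come from comparing values of $K$. The main work lies in the converse, because concavity must hold exactly, at each date and in each environment, while the timing of experiments depends on past payoffs. One construction, in Proposition 2, supplies all the positive results.

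Several papers are related. Building on Börgers, Morales and Sarin (2004), Oyarzun and Sarin (2013) give sufficient conditions for learning to converge to the choices of a risk averse expected utility maximizer. March (1996) and Denrell (2007) show that common adaptive rules come to favor safe actions. Haupt and Narayanan (2024) prove such a result for the $\varepsilon$-greedy algorithm and propose corrections. Their notion of risk aversion concerns limiting choices among actions with equal means.

The efficiency bound we use is due to Lai and Robbins (1985) and Burnetas and Katehakis (1996). Honda and Takemura (2010) attain it for bounded payoffs, and the logarithm in $\hat u$ is already present in their dual formula for $K$. Baudry et al. (2021), Chang and Tan (2022) and Chang (2026) study its attainment for risk sensitive objectives. In that work risk aversion describes the objective and does not constrain behavior. Babaioff, Kleinberg and Slivkins (2015) do constrain bandit algorithms, by first order monotonicity conditions that arise in mechanism design.

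Section 2 sets out the model. Section 3 finds the risk attitudes of efficient rules under expected utility. Section 4 finds the cost of risk aversion for general preferences. Section 5 gives examples and Section 6 concludes. The construction is in the Appendix.

## 2 Framework

There is a finite set $A$ of at least two actions. Payoffs lie in $X$, where either $X=[0,1]$ (the *bounded case*) or $X=[0,\infty)$ (the *unbounded case*). Let $\bar x=\sup X$ and $\bar X=[0,\bar x]$. Let $\mathcal P$ be the set of probability measures on $\bar X$, which is compact in the weak topology. We write $E_P$ for expectation under $P$ and $\delta_x$ for the point mass at $x$.

A *lottery* is a member of $\mathcal P$ with finite mean. A *spread* of a lottery is a mean preserving spread in the sense of Rothschild and Stiglitz (1970), and every lottery counts as a spread of itself. An *environment* $F=(F_a)_{a\in A}$ assigns a lottery to each action. Payoffs are drawn independently over time. The agent does not know $F$ and sees only the payoff of the action she chooses.

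A *learning rule* consists of a measurable set of states, an initial state, a mixed action $\sigma(s)$ for each state $s$, and a possibly random transition that depends on the state, the chosen action and its payoff. Fix a state $s$, an action $a$ with $\sigma_a(s)>0$, an environment $F$ and a horizon $t\ge1$. The associated *response function* is

$$R(x)=\Pr\nolimits_F\big(a\text{ is chosen in }t\text{ periods}\ \big|\ \text{today the state is }s,\ a\text{ is chosen and pays }x\big).$$

For $t=1$ this is the function $L_{(a,x)}(a)$ of OS. Unlike OS, we do not require it to be strictly increasing. OS also assume deterministic transitions and fully mixed actions. Remark 1 in the Appendix shows that these two assumptions can be added.

**Definition 1** *Let $w$ be continuous and strictly increasing on an interval $I\subset X$. A learning rule is* at least (at most) as risk averse as $w$ *if every response function is a concave (convex) function of $w$ on $I$. When $I=X$ and $w(x)=x$, the rule is* persistently risk averse (persistently risk seeking).

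Let $N_a(T,F)$ be the expected number of times that $a$ is chosen in the first $T$ periods. The next lemma links Definition 1 to behavior.

**Lemma 1** *Let $F$ and $\tilde F$ differ only in the lottery of $a$, and suppose $E_{\tilde F_a}R\ge E_{F_a}R$ for every response function $R$ of $a$. Then, from any state, the probability of choosing $a$ at any given date is at least as large in $\tilde F$ as in $F$. In particular, $N_a(T,\tilde F)\ge N_a(T,F)$.*

**Proof.** Let $p_j$ be the probability of choosing $a$ in period $t+1$ when the first $j$ payoffs are drawn from $\tilde F$ and the rest from $F$. Then $p_j-p_{j-1}$ is the expectation, over the state $s$ in period $j$, of $\sigma_a(s)(E_{\tilde F_a}R-E_{F_a}R)$. Here $R$ is the response function for $s$, $F$ and horizon $t+1-j$. Hence $p_t\ge p_0$. ■

Our negative results use only the last inequality of the lemma. Our positive results deliver Definition 1 in full.

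A *preference* is a continuous function $V:\mathcal P\to[0,1]$ that is strictly increasing in first order stochastic dominance, with $V(\delta_0)=0$ and $V(\delta_{\bar x})=1$. It is *risk averse* if spreads never raise it and *risk seeking* if they never lower it. Expected utility is the case $V(P)=E_Pu$, with $u$ continuous and strictly increasing, $u(0)=0$ and $u(\bar x)=1$. In the unbounded case this restricts us to bounded utility.

Let $v(F)=\max_bV(F_b)$. Action $a$ is *inferior* if $V(F_a)<v(F)$. A rule *learns* $V$ if $N_a(T,F)=o(T^\alpha)$ for all $F$, all inferior $a$ and all $\alpha>0$.

We write $\mathrm{KL}(P,G)$ for relative entropy. It does not increase when the same Markov kernel is applied to both arguments, and

$$\mathrm{KL}(P,G)=\sup_z\ \{E_P\log z-\log E_Gz\},\tag{1}$$

where $z$ ranges over the positive continuous functions on $\bar X$ (Dupuis and Ellis, 1997, Lemma 1.4.3). Thus $\mathrm{KL}$ is lower semicontinuous. Taking limits shows that it also dominates the expression in braces for any continuous $z\ge0$ with $E_P\log z$ finite. Define

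$$K(P,v)=\min\{\mathrm{KL}(P,G):G\in\mathcal P,\ V(G)\ge v\}.$$

This is positive when $V(P)<v$. The following bound is standard, and we check that it applies here.

**Lemma 2** *If a rule learns $V$, then $\liminf_TN_a(T,F)/\log T\ge1/K(F_a,v(F))$ for all $F$ and all inferior $a$.*

**Proof.** Let $G$ be a lottery with $V(G)>v(F)$, and obtain $F'$ from $F$ by replacing $F_a$ with $G$. Garivier, Ménard and Stoltz (2019, inequality (10)) show that every rule satisfies

$$N_a(T,F)\,\mathrm{KL}(F_a,G)\ge\Big(1-\frac{N_a(T,F)}T\Big)\log\frac T{T-N_a(T,F')}-\log2.$$

Since the rule learns $V$, the lower limit in the lemma is at least $1/\mathrm{KL}(F_a,G)$.

Now take any $G\in\mathcal P$ with $V(G)\ge v(F)$ and $\mathrm{KL}(F_a,G)<\infty$. Then $G\ne\delta_{\bar x}$. Replacing $G$ by $(1-\varepsilon)G+\varepsilon\delta_{\bar x}$ gives $V(G)>v(F)$ and adds at most $-\log(1-\varepsilon)$ to the relative entropy. In the unbounded case, redistribute the mass on $(c,\infty]$ in proportion to $F_a$ on that set, or move it to $c+1$ if $F_a$ has no mass there. This kernel fixes $F_a$ and turns $G$ into a lottery. For large $c$ it preserves $V(G)>v(F)$. Letting $\varepsilon\to0$ completes the proof. ■

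**Definition 2** *A learning rule is* efficient *for $V$ if $N_a(T,F)/\log T\to1/K(F_a,v(F))$ for all $F$ and all inferior $a$.*

## 3 Efficient Learning Rules

For a utility function $u$, let $\hat u=-\log(1-u)$ on $[0,\bar x)$.

**Proposition 1** *Let $V(P)=E_Pu$. Let $w_1$ and $w_2$ be continuous and strictly increasing on an interval $I\subset[0,\bar x)$.*

*(a) If an efficient rule is at least as risk averse as $w_1$, then $\hat u$ is a concave function of $w_1$ on $I$.*

*(b) If an efficient rule is at most as risk averse as $w_2$, then $u$ is a convex function of $w_2$ on $I$.*

*(c) There is an efficient rule whose response functions are all nondecreasing, concave functions of $\hat u$ and convex functions of $u$.*

*Hence some efficient rule is at least as risk averse as $w_1$ and at most as risk averse as $w_2$ if and only if the conclusions of (a) and (b) hold.*

We prepare the proof of (c) with three results that are used again in Section 4. Let $\mathcal G$ be a nonempty set of continuous real functions on $\bar X$, and put

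$$D(P,G)=\sup_{g\in\mathcal G}\{-E_Pg-\log E_Ge^{-g}\}.$$

By (1), $D$ is the part of the relative entropy that can be detected with the statistics in $\mathcal G$.

**Definition 3** *A function on $X$ is* $\mathcal G$-shaped *if it equals $\Phi(g_1(x),\dots,g_d(x))$ for some $g_1,\dots,g_d\in\mathcal G$ and some smooth function $\Phi(y_1,\dots,y_d)$ on $\prod_i[\min g_i,\infty)$ that is nondecreasing, concave in $(y_1,\dots,y_d)$ and convex in $(e^{-y_1},\dots,e^{-y_d})$.*

**Proposition 2** *Let $V$ be a preference, and suppose $D(P,G)>0$ for all $P,G\in\mathcal P$ with $V(G)>V(P)$. Then some rule learns $V$, has only $\mathcal G$-shaped response functions, and satisfies*

$$\limsup_{T\to\infty}\frac{N_a(T,F)}{\log T}\le\frac1{\min\{D(F_a,G):V(G)\ge v(F)\}}$$

*for all $F$ and all inferior $a$.*

The proof is in the Appendix. To apply the proposition we need to compute $D$. A *cone* will mean a convex cone $\mathcal U$ of continuous functions on $\bar X$ that contains all constants. Write $G'\succeq_{\mathcal U}G$ if $E_{G'}f\ge E_Gf$ for all $f\in\mathcal U$. Say that $V$ *respects* $\mathcal U$ if $G'\succeq_{\mathcal U}G$ implies $V(G')\ge V(G)$.

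The next lemma contains two duality formulas of a familiar kind. For the first, compare Honda and Takemura (2010) and Larsson, Ramdas and Ruf (2025).

**Lemma 3** *For every cone $\mathcal U$ and all $P,G\in\mathcal P$,*

$$\min_{G'\succeq_{\mathcal U}G}\mathrm{KL}(P,G')=\sup\{E_P\log z-\log E_Gz:\ z>0,\ -z\in\mathcal U\},\tag{2}$$

$$\min_{P'\preceq_{\mathcal U}P}\mathrm{KL}(P',G)=\sup\{-E_Pg-\log E_Ge^{-g}:\ g\in\mathcal U\}.\tag{3}$$

**Proof.** In both cases "$\ge$" follows from (1). For the converse we use the minimax theorem (Sion, 1958). It allows us to exchange a minimum over the compact convex set $\mathcal P$ with a supremum over a convex set, for a continuous function that is affine in the first variable and concave in the second.

Let $c$ be smaller than the left side of (2), and consider

$$1+E_P\phi-E_{G'}e^\phi+E_Gf-E_{G'}f.$$

Its supremum over continuous $\phi$ and $f\in\mathcal U$ is $\mathrm{KL}(P,G')$ if $G'\succeq_{\mathcal U}G$, and is infinite otherwise. So some pair $(\phi,f)$ makes it exceed $c$ for every $G'\in\mathcal P$. Put $z=\max(e^\phi+f)-f$. Then $z\ge e^\phi$, $-z\in\mathcal U$, and

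$$c<1+E_P\phi-E_Gz\le E_P\log z-\log E_Gz.$$

For (3), let $c$ be smaller than the left side and argue in the same way with $E_{P'}(\phi+g)-\log E_Ge^\phi-E_Pg$. We obtain $\phi$ and $g\in\mathcal U$ such that $\min(\phi+g)-\log E_Ge^\phi-E_Pg>c$. Since $\phi\ge\min(\phi+g)-g$, it follows that $-\log E_Ge^{-g}-E_Pg>c$. ■

**Lemma 4** *Suppose $V$ respects the cone $\mathcal U$, and let $\mathcal G=\{-\log z:z>0,\ -z\in\mathcal U\}$. Then some efficient rule has only $\mathcal G$-shaped response functions.*

**Proof.** By (2), $D(P,G)\ge K(P,V(G))$. Apply Proposition 2 and Lemma 2. ■

Every preference respects the cone of all continuous functions, so efficient rules always exist.

**Proof of Proposition 1.** (a) Let $y<\bar x$ and let $P$ be concentrated on $[0,y)$. Then

$$K(P,u(y))=\hat u(y)-E_P\hat u.\tag{4}$$

Indeed, "$\ge$" follows from (1) with $z=1-u$. Equality is attained by the measure that has density $(1-u(y))/(1-u)$ with respect to $P$ on $[0,y)$ and puts its remaining mass on $\bar x$.

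Suppose $\hat u$ is not a concave function of $w_1$. Then there are $x\in I$ and a two-point lottery $P$ on $I$ with $E_Pw_1=w_1(x)$ and $E_P\hat u>\hat u(x)$. Let every action other than $a$ pay a sure amount $y<\bar x$ above the support of $P$. By (4) and efficiency, $N_a(T,F)$ is eventually larger with $F_a=P$ than with $F_a=\delta_x$. Jensen's inequality and Lemma 1 give the opposite ranking.

(b) Suppose $u$ is not a convex function of $w_2$. Then there are $x\in I$ and a two-point lottery $P$ on $I$ with $E_Pw_2=w_2(x)$ and $E_Pu<u(x)$. Let the other actions pay a sure amount $y$ with $E_Pu<u(y)<u(x)$. Then $N_a(T,F)/T$ tends to 0 if $F_a=P$ and to 1 if $F_a=\delta_x$. This contradicts Lemma 1.

(c) Apply Lemma 4 to $\mathcal U=\{\alpha u+\beta:\alpha\ge0,\ \beta\in\mathbb R\}$. Each $z$ has the form $\alpha(1-u)+\beta$ with $\alpha\ge0$ and $\beta>0$. So $z$ is affine in $u$, and $-\log z=-\log(\alpha e^{-\hat u}+\beta)$ is nondecreasing and concave in $\hat u$. Every $\mathcal G$-shaped function therefore has the required properties. ■

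Following OS, write $ar_f=-f''/f'$ for the coefficient of absolute risk aversion of a function $f$. Proposition 1 yields a pair of bounds on this coefficient, of the kind Meyer (1977) uses to describe classes of utility functions.

**Corollary 1** *Let $u$ be twice continuously differentiable on $(0,\bar x)$, with $u'>0$. The response functions of the rule in Proposition 1(c) are twice differentiable there, and wherever $R'>0$,*

$$ar_u(x)-\frac{u'(x)}{1-u(x)}\ \le\ ar_R(x)\ \le\ ar_u(x).\tag{5}$$

*Neither bound can be improved on any open interval $I\subset(0,\bar x)$. That is, let $b$ be continuous on $I$ and consider any efficient rule with twice differentiable response functions. If all of them satisfy $-R''\ge bR'$ on $I$, then $b\le ar_u-u'/(1-u)$ on $I$. If all satisfy $-R''\le bR'$ on $I$, then $b\ge ar_u$ on $I$.*

**Proof.** The left side of (5) is $ar_{\hat u}$. If $w'=\exp(-\int b)$, then $f$ is a concave function of $w$ exactly when $-f''\ge bf'$, and a convex function exactly when $-f''\le bf'$ (compare Pratt, 1964). Apply Proposition 1. ■

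**Corollary 2** *In the unbounded case, an expected utility preference has an efficient, persistently risk averse rule if and only if $\log(1-u)$ is convex. This holds whenever $u$ is twice continuously differentiable, $u'>0$, and $ar_u$ is nonincreasing.*

**Proof.** The first claim follows from parts (a) and (c) of Proposition 1. If $ar_u$ is nonincreasing, then $u'$ is log-convex. By Hölder's inequality, so is $1-u(x)=\int_0^\infty u'(x+s)\,ds$. ■

## 4 The Cost of Risk Aversion

We now drop the expected utility hypothesis and ask how fast a persistently risk averse rule can learn. For a lottery $P$, let

$$K^*(P,v)=\inf\{K(P',v):P'\text{ is a spread of }P\}.$$

Such a rule must try an action at least as often as it would try any spread of that action. The next result shows that this is its only handicap.

**Proposition 3** *A preference $V$ is learned by some persistently risk averse rule if and only if $V$ is risk averse. In that case every such rule satisfies*

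$$\liminf_{T\to\infty}\frac{N_a(T,F)}{\log T}\ge\frac1{K^*(F_a,v(F))}\tag{6}$$

*for all $F$ and all inferior $a$. Moreover, there is one such rule, with nondecreasing response functions, for which the ratio converges to the right side of (6) for all $F$ and all inferior $a$.*

**Proof.** Let a persistently risk averse rule learn $V$. Suppose $P'$ is a spread of $P$ with $V(P')>V(P)$. Let the actions other than $a$ pay a sure amount whose value lies strictly between the two. Then $N_a(T,F)/T$ tends to 1 if $F_a=P'$ and to 0 if $F_a=P$, contrary to Lemma 1. So $V$ is risk averse.

Replacing an inferior $F_a$ by a spread therefore leaves $a$ inferior and $v(F)$ unchanged. It does not raise $N_a$. Lemma 2, applied after the replacement, gives (6).

Conversely, let $V$ be risk averse. Let $\mathcal C$ be the cone of continuous nondecreasing functions on $\bar X$ that are concave on $X$. Suppose $P$ is a lottery and $P'\preceq_{\mathcal C}P$. The functions $\min\{x,c\}$ show that $P'$ is a lottery and lies below $P$ in the increasing concave order. This implies that some spread of $P$ first order dominates $P'$ (Shaked and Shanthikumar, 2007, Theorem 4.A.6). Hence there is a Markov kernel $M$ on $\bar X$ that never lowers the payoff and for which $P'M$ is a spread of $P$. We draw two conclusions.

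First, $V(P')\le V(P'M)\le V(P)$. The inequality $V(P')\le V(P)$ extends to all pairs $P'\preceq_{\mathcal C}P$ in $\mathcal P$, because we can cap payoffs at $c$, which preserves the order, and let $c\to\bar x$. So $V$ respects $\mathcal C$. Take $\mathcal G=\mathcal C$. By (3), $D(P,G)=0$ only if $G\preceq_{\mathcal C}P$, and so Proposition 2 applies.

Second, if $V(G)\ge v$ then $V(GM)\ge v$, and $\mathrm{KL}(P',G)\ge\mathrm{KL}(P'M,GM)\ge K^*(P,v)$. By (3),

$$D(P,G)\ge K^*(P,v)\quad\text{for every lottery }P\text{ and every }G\text{ with }V(G)\ge v.\tag{7}$$

The rule of Proposition 2 therefore attains the bound in (6). Its response functions are $\mathcal C$-shaped, hence concave and nondecreasing. ■

It remains to ask when $K^*=K$. In the bounded case, for $0<\varepsilon<x<1$, let $P_{x,\varepsilon}$ pay 1 with probability $\varepsilon$ and $x_\varepsilon=(x-\varepsilon)/(1-\varepsilon)$ otherwise. This is the sure amount $x$ together with a fairly priced lottery ticket.

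**Proposition 4** *Consider the bounded case, and let $V$ be any preference.*

*(a) Let all actions other than $a$ pay $y\in(0,1)$ for sure. For almost every $x\in(0,y)$ and all sufficiently small $\varepsilon>0$, every efficient rule satisfies*

$$\lim_{T\to\infty}\frac{N_a(T,(P_{x,\varepsilon},F_{-a}))}{N_a(T,(\delta_x,F_{-a}))}>1.$$

*In particular, no efficient rule is persistently risk averse.*

*(b) If $V$ is risk seeking, some efficient rule is persistently risk seeking.*

**Proof.** (a) Let $v=V(\delta_y)$. For $x<y$ define $q(x)\in(0,1)$ by

$$V\big((1-q(x))\delta_x+q(x)\delta_1\big)=v.$$

By monotonicity, any $G$ with $V(G)\ge v$ has $G(\{x\})\le1-q(x)$. Hence $K(\delta_x,v)=-\log(1-q(x))$.

The function $q$ is decreasing, so it is differentiable almost everywhere. At a point $x$ of differentiability, $q(x_\varepsilon)=q(x)+O(\varepsilon)$. Comparing $P_{x,\varepsilon}$ with $(1-q(x_\varepsilon))\delta_{x_\varepsilon}+q(x_\varepsilon)\delta_1$ gives

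$$K(P_{x,\varepsilon},v)\le\varepsilon\log\frac\varepsilon{q(x_\varepsilon)}+(1-\varepsilon)\log\frac{1-\varepsilon}{1-q(x_\varepsilon)}=K(\delta_x,v)+\varepsilon\log\varepsilon+O(\varepsilon).$$

For small $\varepsilon$ we thus have $K(P_{x,\varepsilon},v)<K(\delta_x,v)$ and $V(P_{x,\varepsilon})<v$. The claims follow from efficiency and Lemma 1.

(b) A risk seeking preference respects the cone of continuous convex functions. The rule of Lemma 4 then has response functions that are convex, nonincreasing functions of concave functions $z_1,\dots,z_d$. They are therefore convex. ■

In the unbounded case, let $\mathcal U^*$ consist of the functions $\alpha u+\beta$, where $\alpha\ge0$ and $u$ is a utility function with $\log(1-u)$ convex. This is a cone, because sums of log-convex functions are log-convex. A preference is *quasiconcave* if its upper contour sets are convex.

**Proposition 5** *Consider the unbounded case. If $V$ respects $\mathcal U^*$, then some efficient rule is persistently risk averse. If $V$ is quasiconcave, the converse holds.*

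**Proof.** A positive $z$ with $-z\in\mathcal U^*$ is log-convex, so Lemma 4 gives the first claim.

For the converse, suppose such a rule exists. By Proposition 3, $V$ is risk averse and $K(P,v)=K^*(P,v)$ for every lottery $P$ with $V(P)<v<1$. Suppose $G\succeq_{\mathcal U^*}G'$ but $V(G)<v=V(G')$. Then $v<1$, for otherwise $G'=\delta_\infty$, and $E_Ge^{-x}\le E_{G'}e^{-x}=0$ would give $G=G'$.

By the separation theorem there is a continuous $z$ with

$$E_Gz>\max\{E_Hz:V(H)\ge v\}.$$

Replace $z(x)$ by $\max_{y\ge x}z(y)$. This does not lower the left side. It leaves the right side unchanged, because moving mass upward does not lower $V$. Next replace $z$ by $(z-z(\infty)-\varepsilon)^+$ for small $\varepsilon>0$. The strict inequality survives, and $z$ is now nonnegative with bounded support.

Let $P$ be the lottery with density $z/E_Gz$ with respect to $G$. If $V(H)\ge v$, then by (1)

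$$\mathrm{KL}(P,H)\ge E_P\log z-\log E_Hz>E_P\log z-\log E_Gz=\mathrm{KL}(P,G).$$

Hence $K(P,v)>\mathrm{KL}(P,G)$, and in particular $V(P)<v$.

Now let $g\in\mathcal C$, $\eta>0$ and $z_\eta(x)=e^{-g(x)-\eta x}$. Then $-z_\eta\in\mathcal U^*$, so $E_{G'}e^{-g}\ge E_{G'}z_\eta\ge E_Gz_\eta$. Using (1) again,

$$-E_Pg-\log E_{G'}e^{-g}\le\eta E_Px+E_P\log z_\eta-\log E_Gz_\eta\le\eta E_Px+\mathrm{KL}(P,G).$$

Let $\eta\to0$ and take the supremum over $g$. By (7), $K^*(P,v)\le\mathrm{KL}(P,G)<K(P,v)$, a contradiction. ■

## 5 Examples

Consider first an expected payoff maximizer in the bounded case. The interval in (5) is $[-1/(1-x),\,0]$, so efficiency makes her behave as a risk seeker. If $P$ has mean $\pi<v<1$, then

$$K^*(P,v)=\pi\log\frac\pi v+(1-\pi)\log\frac{1-\pi}{1-v}.$$

To obtain "$\le$", spread $P$ to the endpoints. To obtain "$\ge$", apply the kernel that replaces each payoff $x$ by a coin toss with success probability $x$. A persistently risk averse learner thus does no better than one who observes only these coin tosses, a reduction used by Agrawal and Goyal (2012).

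For a sure payoff of $.5$ and $v=.6$, we have $K=\log1.25\approx.223$ and $K^*=\frac12\log(25/24)\approx.0204$. Risk aversion multiplies the number of mistakes by about 11. The factor tends to infinity as $v$ falls to $.5$.

Next let $u(x)=\sqrt x$ on $[0,1]$. This utility underlies the square-root Cross rule of OS, whose one-period coefficient is $1/(2x)$. The interval in (5) is

$$\left[\frac{1-2\sqrt x}{2x(1-\sqrt x)},\ \frac1{2x}\right],$$

and its lower end is negative for $x>1/4$. Suppose the best action pays $.9025$ for sure. By (4), an even chance of $.25$ and $.81$ has $K\approx1.498$, while its mean, $.53$, has $K\approx1.694$. In the long run every efficient rule tries the gamble about 13 percent more often than it would try the sure amount, although the agent prefers the sure amount.

In the unbounded case, $u(x)=1-e^{-\alpha x}$ gives the interval $[0,\alpha]$. Constant absolute risk aversion is therefore on the boundary of Corollary 2. Finally, let $u(x)=1-(1+x)^{1-\gamma}$ with $\gamma>1$, which has constant relative risk aversion $\gamma$ in wealth $1+x$. Then (5) places the relative risk aversion of the rule between 1 and $\gamma$. By (4), among actions that always pay less than a sure best action, an efficient learner favors those with higher expected log wealth, whatever the value of $\gamma$.

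## 6 Conclusion

Over one period the risk attitude of a learning rule is described by one curve, as in expected utility theory. Over all horizons an efficient expected utility learner needs two, and the distance between their Arrow-Pratt coefficients is the hazard rate of her utility. She can remain risk averse only if her own risk aversion is large enough to cover that distance. Proposition 3 gives the exact loss of speed from remaining risk averse, for any continuous, strictly monotone, risk averse preference.

OS suggest that people who both insure and buy lottery tickets may use different learning rules in different circumstances. Proposition 4 shows that a single efficient rule can display both tendencies, although its attraction to tickets affects only a logarithmic number of periods.

The rules constructed here show what is possible. They are not offered as descriptions of behavior, and their speed guarantees are asymptotic. We have not determined whether the converse in Proposition 5 holds without quasiconcavity, nor the cost of the super and monotonic risk aversion studied by OS.

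## APPENDIX

We prove Proposition 2. We first build sequential tests whose survival probabilities are $\mathcal G$-shaped. We then schedule the tests so that longer survival never hurts an action at any date. The tests descend from the likelihood ratio tests of Robbins and Siegmund (1974). Their softening is in the spirit of the exponential mechanism of McSherry and Talwar (2007), and the descending contests recall the search rule of Weitzman (1979).

### Trials

A *trial* of an action is given by $Q_0=1$ and functions $Q_n(x_1,\dots,x_n)\in(0,1]$ that are nonincreasing in $n$. The action is played repeatedly and is dropped after its $n$th payoff with probability $1-Q_n/Q_{n-1}$. The number of plays $\tau$ is the *duration*. If payoffs are drawn from $P$, then $\Pr_P(\tau>n)=E_PQ_n$.

**Lemma 5** *For each integer $\ell\ge1$ (the patience) and each $m\le1$ (the level) there is a trial, with $\tau=\infty$ when $m\le0$, such that the following hold.*

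*(a) $Q_n$ is nonincreasing in $m$. It is a smooth function of the numbers $g_i(x_j)$, where $g_1,\dots,g_d\in\mathcal G$ depend only on $\ell$. With these $g_i$, it is $\mathcal G$-shaped in each payoff separately.*

*(b) If $V(P)\ge m$, then $\Pr_P(\tau<\infty)\le e^{-\ell}$.*

*(c) Let $S\subset\mathcal P\times\mathcal P$ be compact, with $D>\kappa>0$ on $S$. For all sufficiently large $\ell$,*

$$\Pr\nolimits_P(\tau>n)\le\exp\{(\ell-\kappa n)/\sqrt\ell\}$$

*for all $n$, all $P$ and all $m\in(0,1]$ such that $\{P\}\times\{G:V(G)\ge m\}\subset S$.*

**Proof.** Adding constants to members of $\mathcal G$ affects neither $D$ nor Definition 3. So assume that each member has minimum 0. Let $g_1,g_2,\dots$ be dense in $\mathcal G$ in the supremum norm. By repeating $g_1$ we can arrange that $\|g_i\|\le\|g_1\|+i$. Put

$$\theta=\ell^{-1/2},\qquad d=\lceil\ell^{1/4}\rceil,\qquad\chi(y)=\frac1\theta\log\Big(1+\frac{\theta y}{1+\theta}\Big),\qquad\gamma_i=\chi\circ g_i.$$

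Then $0\le\gamma_i\le g_i$, and for fixed $i$ we have $\gamma_i\to g_i$ uniformly as $\ell\to\infty$.

For $i\le d$, let $\psi_i(G)$ be $\log E_Ge^{-\gamma_i}$ rounded up to a multiple of $1/\ell$. Let $\Psi_m$ be the nonempty finite set of vectors $\psi(G)$ with $V(G)\ge m$. Since $-\|g_i\|\le\psi_i\le0$, we have $\log|\Psi_m|=O(\ell^{1/4}\log\ell)$, uniformly in $m$. For $m>0$ and $1\le p\le n$, define successively

$$\Lambda_{p\psi i}=-\sum_{j=1}^p\big(\gamma_i(x_j)+\psi_i\big),\qquad e^{\theta\Lambda_{p\psi}}=\frac1d\sum_{i=1}^de^{\theta\Lambda_{p\psi i}},\qquad e^{-\theta\Lambda_p}=\sum_{\psi\in\Psi_m}e^{-\theta\Lambda_{p\psi}},$$

$$e^{\theta Z_n}=\sum_{p=1}^n\frac{e^{\theta\Lambda_p}}{p(p+1)},\qquad Q_n=\big(1+e^{Z_n-\ell}\big)^{-\theta}.$$

For $m\le0$ put $Q_n=1$. The evidence $Z_n$ against the action rises with $n$. It also rises with $m$, because $\Psi_m$ shrinks. So $Q_n$ is nonincreasing in both.

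(a) Fix $j\le n$ and all payoffs other than $x_j$. Regard $Q=Q_n$ as a function of the vector $(\gamma_i(x_j))_{i\le d}\in\mathbb R^d$. Let primes on $Q$ and $Z_n$ denote derivatives in a direction $\xi\in\mathbb R^d$.

For an aggregate $f=\pm\theta^{-1}\log\sum_kc_ke^{\pm\theta f_k}$ we have

$$f'=Ef_k',\qquad f''=Ef_k''\pm\theta\operatorname{Var}(f_k'),$$

where $k$ is drawn with probability proportional to its summand. Applying this at the three levels of aggregation produces a random triple $(p,\psi,i)$ whose law does not depend on $\xi$. Let $Y=\xi_i\mathbf 1\{p\ge j\}$. Then $Z_n'=-EY$ and

$$Z_n''=\theta\Big(E\operatorname{Var}(Y\mid p,\psi)-E\operatorname{Var}\big(E[Y\mid p,\psi]\,\big|\,p\big)+\operatorname{Var}E[Y\mid p]\Big).$$

The three variance terms sum to $\operatorname{Var}Y$, so $|Z_n''|\le\theta\operatorname{Var}Y$.

Let $\rho=-dQ/dZ_n>0$. Direct calculation shows that $\eta=d\log\rho/dZ_n$ lies in $[-\theta,1]$. We have

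$$Q'=\rho EY,\qquad Q''=-\rho\big(\eta(EY)^2+Z_n''\big).$$

Since $\theta\le1$, it follows that $-\rho EY^2\le Q''\le\theta\rho EY^2$. The formula for $Q'$ shows that $\partial_iQ\ge0$ and $\rho EY^2=\sum_i\xi_i^2\partial_iQ$. Thus, as quadratic forms,

$$-\operatorname{diag}(\partial_iQ)\ \le\ \nabla^2Q\ \le\ \theta\operatorname{diag}(\partial_iQ).\tag{8}$$

Under a substitution $\gamma_i=\zeta(t_i)$ with $\zeta'\ne0$, the Hessian in $t$ is congruent to

$$\nabla^2Q+\operatorname{diag}\big(\partial_iQ\cdot\zeta''(t_i)/\zeta'(t_i)^2\big).$$

For $\zeta=\chi$ the ratio $\zeta''/\zeta'^2$ equals $-\theta$. By (8), $Q$ is concave in $(g_i(x_j))_i$. For $\zeta(t)=\chi(-\log t)$ with $t\in(0,1]$, the ratio equals $1-\theta\log t\ge1$. By (8), $Q$ is convex in $(e^{-g_i(x_j)})_i$.

(b) We may assume $m>0$. Then $\psi=\psi(P)$ belongs to $\Psi_m$, so $\Lambda_p\le\Lambda_{p\psi}$. Jensen's inequality for $t\mapsto t^{1/\theta}$, with weights that sum to at most 1, gives

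$$e^{Z_n}\le\sum_{p\le n}\sum_{i\le d}\frac{e^{\Lambda_{p\psi i}}}{d\,p(p+1)}.$$

Each $e^{\Lambda_{p\psi i}}$ has expectation at most 1 under $P$. Since $1-Q_n\le e^{Z_n-\ell}$, we get $\Pr_P(\tau\le n)\le e^{-\ell}$ for all $n$.

(c) By compactness there are $d_0$ and $\kappa'>\kappa$ such that

$$\max_{i\le d_0}\{-E_Pg_i-\log E_Ge^{-g_i}\}>\kappa'\quad\text{on }S.$$

This inequality has a uniform margin. So for large $\ell$, and for $P$ and $m$ as in the statement, each $\psi\in\Psi_m$ has an index $i(\psi)\le d$ with $E_Pg_{i(\psi)}+\psi_{i(\psi)}\le-\kappa'$. Now

$$Q_n\le e^{\theta(\ell-Z_n)}\le e^{\theta\ell}\,n(n+1)\,d\sum_{\psi\in\Psi_m}e^{-\theta\Lambda_{n\psi i(\psi)}}.$$

Since $E_Pe^{\theta\gamma_i}\le1+\theta E_Pg_i\le e^{\theta E_Pg_i}$, we obtain

$$E_PQ_n\le n(n+1)\,d\,|\Psi_m|\,e^{\theta(\ell-\kappa'n)}.$$

The claim is trivial if $\kappa n\le\ell$. If $\kappa n>\ell$, then $\theta^{-1}\log(n(n+1)d|\Psi_m|)=O(n^{3/4}\log n)$. This is at most $(\kappa'-\kappa)n$ once $\ell$ is large. ■

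We record a uniform consequence of (c). For $\varepsilon>0$ the set $\{(P,G):V(G)\ge V(P)+\varepsilon\}$ is compact. On it $D$ is positive and lower semicontinuous, hence bounded away from zero. So the bound in (c) holds on this set with $1/\ell$ in place of $\kappa$, for all large $\ell$. Letting $\varepsilon$ fall slowly with $\ell$, we obtain a positive nonincreasing sequence $\varepsilon_\ell\to0$ such that

$$V(P)\le m-\varepsilon_\ell\quad\Longrightarrow\quad\Pr\nolimits_P(\tau>n)\le\exp\{\ell^{1/2}-n\ell^{-3/2}\}\ \text{ for all }n.\tag{9}$$

For the first few $\ell$ we take $\varepsilon_\ell=2$, which makes (9) vacuous.

### The rule

Time is divided into stages $k=2,3,\dots$ of predetermined lengths. Each stage has an *incumbent* action, which is arbitrary in the first stage. In stage $k$ let $r=\lceil k^{1/3}\rceil$.

A *block* consists of $k^6$ consecutive periods. It has an *owner* in $A$ and a duration $\tau\in\{0,1,\dots,\infty\}$. The owner is played in the first $\min\{\tau,k^6\}$ periods and the incumbent in the rest. The block is *passed* if $\tau>k^6$. Unless it is set to 0 or $\infty$, the duration comes from a new trial of the owner that uses only payoffs from this block. Payoffs received outside trials are ignored.

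A *contest* among a nonempty set $B\subset A$, with patience $\ell$, consists of $J=|A|(r+1)$ blocks. There is one block for each action and each level $1,1-1/r,\dots,0$, in a fixed order in which the levels descend. If the owner belongs to $B$, its trial has patience $\ell$ and the level of the block. Otherwise the duration is 0. The owner of the first block passed is the *winner*, and it is played in all remaining periods of the contest. There is always a winner, because trials at level 0 never end.

Stage $k$ has four steps.

1. Hold a contest among $A$ with patience $r$. Call the winner the *leader*, and let $m_k$ be the level at which it won.
2. Give each action one block, in a fixed order. The leader's duration is $\infty$. Every other action has a trial with patience $k$ at level $m_k-\varepsilon_r$. The actions that pass are *nominated*.
3. Let $B_k$ be the set of actions nominated in some stage $j$ with $\sqrt k\le j\le k$. Hold a contest among $B_k$ with patience $k^2$.
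4. Play the winner of step 3 for $\lceil\exp(k^2/2-3k)\rceil$ periods. It is the incumbent of the next stage.

The state records the date, the outcomes of earlier blocks, and the status and payoffs of the current trial. In the analysis we also draw durations for the blocks of a contest that follow the winning block. These have no effect on play.

### Response functions

If today's play of $a$ is not part of a trial, its response functions are constant. Suppose it is the $j$th play of a trial in stage $k$, after payoffs $x_1,\dots,x_{j-1}$. Later choices depend on this trial only through $\min\{\tau,k^6+1\}$. Fix a future date, and let $\varphi(n)$ be the probability of choosing $a$ at that date when this capped duration equals $n$. Then

$$R(x)=\varphi(j)+\sum_{n=j}^{k^6}\big(\varphi(n+1)-\varphi(n)\big)\frac{E\,Q_n(x_1,\dots,x_{j-1},x,X_{j+1},\dots,X_n)}{Q_{j-1}(x_1,\dots,x_{j-1})},$$

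where the $X_i$ are independent draws from $F_a$. By Lemma 5(a), $R$ is $\mathcal G$-shaped provided that $\varphi$ is nondecreasing. Smoothness survives the integration because the $g_i$ are bounded.

To show that $\varphi$ is nondecreasing, compare two runs of the rule. They agree before the current block, which has duration $n$ in the first run and $n+1$ in the second. Generate each later trial duration as a quantile of its distribution, using the same uniform random variable in both runs. Say that a block *favors* $a$ if its duration in the second run is weakly longer when $a$ is the owner, and weakly shorter otherwise. We claim that every block favors $a$.

In step 1 of any stage the durations agree, except in the current block. If the winning block of step 1 is the same in both runs, then the durations in step 2 also agree, except in the current block. If it is not, then in the second run $a$ wins in an earlier block. It is then the leader, and the other actions are tried at a weakly higher level. By Lemma 5(a) their durations are weakly shorter. So all blocks in steps 1 and 2 favor $a$. Passing to the second run can therefore only add $a$ to the sets $B_k$ and remove other actions from them. Hence all blocks in step 3 favor $a$.

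Two facts follow for every contest. If $a$ wins in the first run, it wins in the second, and no later. If the contest is decided strictly earlier in the second run, then $a$ wins it there. In particular, if $a$ is the incumbent or is played in step 4 in the first run, the same is true in the second.

Finally, suppose $a$ is played at some date in steps 1–3 of the first run. If the date lies in a contest that has already been decided in either run, the two facts show that $a$ is played in the second run. Otherwise both runs follow the block containing the date, and there are two cases.

- If $a$ owns the block, then in the first run either its duration has not expired or $a$ is the incumbent. Either condition carries over to the second run and ensures that $a$ is played.
- If another action owns the block, then in the first run its duration has expired and $a$ is the incumbent. Both conditions carry over.

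So $a$ is played in the second run, and $\varphi$ is nondecreasing.

### Speed of learning

Fix $F$, an inferior action $a$ and a best action $b^*$, and let $v=v(F)$. The minimum in Proposition 2 is attained and positive, by lower semicontinuity. Let $\kappa>0$ be smaller than it. The set $\{G:D(F_a,G)\le\kappa\}$ is compact and disjoint from $\{V\ge v\}$. So there is $m^\circ\in(0,v)$ such that $D(F_a,G)>\kappa$ whenever $V(G)\ge m^\circ$.

Lemma 5(c) applies to every trial of $a$ with large patience $\ell$ and level at least $m^\circ$. For such a trial,

$$E\tau\le\sum_{n\ge0}\min\{1,e^{(\ell-\kappa n)/\sqrt\ell}\}\le1+\frac{\ell+\sqrt\ell}\kappa.\tag{10}$$

From now on $k$ is large. Let $\bar m=\lfloor rv\rfloor/r$. Then $\bar m-\varepsilon_r\ge m^\circ$, and $\bar m-\varepsilon_r\ge V(F_b)$ for every inferior $b$. All patiences in stage $k$ lie between $r$ and $k^2$. By (9), a trial of any action $b$ at a level of at least $V(F_b)+\varepsilon_r$ is passed with probability at most

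$$\exp(k-k^3)\le e^{-k^2}.\tag{11}$$

Call a contest *successful* if it is won by a best action at a level of at least $\bar m$. This happens if $b^*$ passes at $\bar m$ and no inferior action passes at $\bar m$ or above. By Lemma 5(b) and (11), a contest with patience $\ell$ in which $b^*$ takes part is unsuccessful with probability at most $e^{-\ell}+Je^{-k^2}$.

*Step 4.* By (11), $\Pr(m_k\ge v+\varepsilon_r)\le Je^{-k^2}$. If $m_k<v+\varepsilon_r$, then in step 2 the action $b^*$ is either the leader or is tried at a level below $v$. So it fails to be nominated with probability at most $e^{-k}+Je^{-k^2}\le2e^{-k}$. Nominations are independent across stages, because the durations in steps 1 and 2 do not depend on earlier stages. Hence

$$\Pr(b^*\notin B_k)\le\prod_{\sqrt k\le j\le k}2e^{-j}\le\exp(2k-k^2/2).$$

The winner of step 3 is therefore inferior with probability at most $2\exp(2k-k^2/2)$. The expected number of plays of $a$ in step 4 tends to zero.

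*Steps 1–3.* These steps last $O(k^7)$ periods. We may therefore disregard events whose probability is *negligible*, meaning $o(k^{-c})$ for every $c$. The probability that $a$ is the incumbent is negligible, by the previous paragraph. So is the probability that step 1 is unsuccessful.

If step 1 is successful, then $a$ is not the leader, and its trial in step 2 has level at least $m^\circ$. By Lemma 5(c), $a$ is nominated with negligible probability. Summing over $\sqrt k\le j\le k$ shows that $\Pr(a\in B_k)$ is negligible as well.

Outside these events, $a$ is played only in its own trials in steps 1 and 2, all at levels of at least $m^\circ$. There are at most $r+1$ of these with patience $r$, and one with patience $k$. By (10), the expected number of plays of $a$ in stage $k$ is at most $k/\kappa+O(k^{2/3})$.

If period $T$ lies in stage $n$, it follows that $N_a(T,F)\le(1+o(1))n^2/(2\kappa)$. Step 4 of stage $n-1$ has been completed, so $\log T\ge(1-o(1))n^2/2$. Thus $\limsup_TN_a(T,F)/\log T\le1/\kappa$. Letting $\kappa$ rise to the minimum proves the stated bound, and the bound implies that the rule learns $V$. ■

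**Remark 1** *The rule can be given fully mixed actions and deterministic transitions.* In period $t$, with probability $2^{-t}$, pause the rule and choose an action uniformly at random. This adds at most 1 to $N_a$. Then take the history of actions and payoffs as the state, and choose each action with its conditional probability given that history. The law of play is unchanged by this second modification. The new response functions are finite mixtures of old ones and constants, with weights that do not depend on today's payoff. So they are $\mathcal G$-shaped.

**Remark 2** *No fixed horizon reveals the conflict between efficiency and risk aversion.* Given $H$, take a rule from Lemma 4. Delay by $H$ periods each switch from owner to incumbent that ends a trial, and insert $H$ plays of the incumbent after each block. All response functions with horizon at most $H$ become constant, hence concave. The extra expected cost is $O(Hk^{1/3})$ in stage $k$, so the rule remains efficient.
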